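# The Exact General Lower Bound on the Number of Examples Needed for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an explicit integer $L(d,\epsilon,\delta)$ such that distribution-free learning of any concept class of Vapnik-Chervonenkis dimension $d$, with accuracy $\epsilon\le\frac18$ and confidence $\delta\le\frac1{100}$, requires at least $L(d,\epsilon,\delta)$ examples. Our main result is that, for large $d$ and $\ln\frac1\delta=O(d)$, this bound cannot be raised by even one example: some class of dimension $d$ has sample complexity exactly $L(d,\epsilon,\delta)$. For every $d\ge2$ the bound exceeds $\frac{d-1}{2e\epsilon}$, improving the $\frac{d-1}{32\epsilon}$ of Ehrenfeucht, Haussler, Kearns and Valiant under the same hypotheses. For arbitrarily small $\delta$ it is optimal to within an additive $o(d)/\epsilon$. As an application we obtain the exact sample complexity of the symmetric Boolean functions.

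## 1 Introduction

In the learning model of [V84], an algorithm receives random examples of an unknown concept from a class $\mathcal C$. Whatever the distribution of the examples, it must find a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. The main theorem of [EHKV89] says that this takes at least $\frac{d-1}{32\epsilon}$ examples for *every* class of Vapnik-Chervonenkis dimension $d\ge2$, provided $\epsilon\le\frac18$ and $\delta\le\frac1{100}$.

Together with the $\Omega(\frac1\epsilon\ln\frac1\delta)$ bound of [BEHW89], that theorem gives the right order of growth, as Hanneke [H16] proved by building on [S15]. Sharper information has been available mainly for the *expected* error after $m$ examples. This is at least about $\frac{d-1}{2em}$ for every class [HLW94], and about $\frac dm$ for the hardest classes [LLS01]. For the probability of failure, the best explicit constant we know of is that of Devroye and Lugosi [DL95], who lowered the 32 to 12. Exact bounds have been studied for classes of dimension one [G96] and for the expected excess error in the agnostic model [KP19].

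This paper determines the largest number that can replace $\frac{d-1}{32\epsilon}$. We define an explicit integer $L(d,\epsilon,\delta)$ and show that it is a lower bound for every class of dimension $d$. We then prove that it is *equal* to the sample complexity of one such class when $d$ is large and $\ln\frac1\delta=O(d)$. How large $d$ must be does not depend on $\epsilon$, but the proof gives no numerical threshold. For smaller $\delta$ we prove optimality only up to an additive $o(d)/\epsilon$.

The work lies in finding the hardest distribution on a shattered set. The closest earlier result is due to Berend and Kontorovich [BK12]. They show that the expected mass of the unseen points is maximized by one heavy point together with equal light points, which is also the shape used in [EHKV89]. Expectation bounds of this kind already point to the constant $\frac1{2e}$. However, the probability of failure is a discontinuous function of the distribution, and it is not a sum over points, so the calculus argument of [BK12] does not apply. We prove that its maximizers nevertheless have the same shape, with each light mass exactly equal to $\epsilon$ divided by an integer. The main tool is an extremal function of Graham and Vaaler [GV81], which removes the discontinuity and loses nothing at these particular distributions.

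Section 2 fixes notation and defines $L$. Section 3 proves the lower bound and deduces its optimality from the description of the hardest distributions, which is established in Section 4. Section 5 gives applications, and Section 6 lists open problems.

## 2 Definitions and Notation

We use the model of [EHKV89]. A *concept class* $\mathcal C$ is a family of subsets of a domain $X$. A learning algorithm receives $m\ge1$ points drawn independently from a distribution $P$ and labeled by a target concept in $\mathcal C$. It may toss fair coins, and it outputs any subset of $X$ as its hypothesis. The *error* is the $P$-measure of the set on which hypothesis and target differ. The algorithm is an *$(\epsilon,\delta)$-learning algorithm* if, for every $P$ and every target, the error exceeds $\epsilon$ with probability at most $\delta$. The *sample complexity* $m_{\mathcal C}(\epsilon,\delta)$ is the least $m$ for which such an algorithm exists.

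A set is *shattered* if each of its subsets is its intersection with some concept, and $\mathrm{VCdim}(\mathcal C)$ is the largest size of a shattered set. The best possible general lower bound is
$$m^*(d,\epsilon,\delta)=\min\{m_{\mathcal C}(\epsilon,\delta):\mathrm{VCdim}(\mathcal C)=d\}.$$

Throughout, $k=d-1$. Let $p$ be a distribution on $\{0,\dots,k\}$. Draw $m$ points from $p$, and form a random set $A$ by including each point that was *not* drawn, independently with probability $\frac12$. Put
$$F_m(p)=\Pr(p(A)\ge\epsilon).$$
This is nonincreasing in $m$.

Call $j\in\{1,\dots,k\}$ *admissible* if $k\epsilon/j<1-\epsilon$. Then $p^{(j)}$ denotes the distribution with mass $\epsilon/j$ on each of the *light* points $1,\dots,k$ and the remaining mass on the *heavy* point $0$. Under $p^{(j)}$, the event above says that $A$ contains the heavy point or at least $j$ light points. Inclusion and exclusion gives
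$$F_m(p^{(j)})=\frac12\Big(\frac{k\epsilon}j\Big)^m+\sum_{l=j}^k\frac{(-1)^{l-j}}{2^l}\binom{l-1}{j-1}\binom kl\left[\Big(1-\frac{l\epsilon}j\Big)^m-\frac12\Big(\frac{(k-l)\epsilon}j\Big)^m\right].$$
Our bound is
$$L(d,\epsilon,\delta)=\min\{m\ge1:\Delta_m\le\delta\},\qquad\text{where }\ \Delta_m=\max_{j\text{ admissible}}F_m(p^{(j)}).$$

To describe its size, define for $0<\lambda<1$
$$\Lambda(\lambda)=\max_{t\ge0}\ \ln\Big(1+\tfrac12e^{-t}(e^{\lambda t}-1)\Big)=\ln\Big(1+\tfrac\lambda2(1-\lambda)^{1/\lambda-1}\Big).$$
The maximum is attained at $\tau=-\lambda^{-1}\ln(1-\lambda)\ge1$. By continuity we set $\Lambda(1)=\ln\frac32$. Finally, let
$$\Psi(d,\epsilon,\delta)=\min_{0<\lambda\le1}\frac{d\Lambda(\lambda)+\ln(1/\delta)}{-\ln(1-\lambda\epsilon)}.$$

We write $\mathrm i=\sqrt{-1}$ and $\hat\varphi(\xi)=\int\varphi(x)e^{-\mathrm i\xi x}dx$. The distance from $x$ to $2\pi\mathbb Z$ is $\|x\|$.

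## 3 The Lower Bound

**Theorem 1.** *Let $0<\epsilon\le\frac18$, $0<\delta\le\frac1{100}$ and $d\ge2$.*

*(i) Every class $\mathcal C$ with $\mathrm{VCdim}(\mathcal C)=d$ satisfies*
$$m_{\mathcal C}(\epsilon,\delta)\ \ge\ L(d,\epsilon,\delta)\ >\ \frac{d-1}{2e\epsilon}.$$

*(ii) For every $R>0$ there is a $d_0$, depending only on $R$, such that if $d\ge d_0$ and $\delta\ge e^{-Rd}$, then*
$$m^*(d,\epsilon,\delta)=L(d,\epsilon,\delta).$$
*This value is attained by the class of all subsets of a $d$-point domain.*

**Proof:** We start with the random target argument of [EHKV89]. Identify a shattered set with $\{0,\dots,k\}$, put a distribution $p$ on it, and choose a target whose labels on it are uniformly random. Given the labeled sample and the coins of the algorithm, the labels of the unseen points are independent fair bits. The set of unseen points on which the hypothesis errs therefore has the law of $A$. So if an $(\epsilon,\delta)$-learning algorithm uses $m$ examples, then $\Pr(p(A)>\epsilon)\le\delta$ for every $p$.

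Fix an admissible $j$ and give each light point a mass slightly above $\epsilon/j$. The event that $0\in A$ or $|A|\ge j$ then implies $p(A)>\epsilon$. The probability of this event is continuous in $p$, so $F_m(p^{(j)})\le\delta$. Hence $m\ge L$. The next lemma completes part (i).

**Lemma 2.** *If $m=\lfloor k/(2e\epsilon)\rfloor$, then $\Delta_m\ge\frac1{64}$.*

**Proof:** Put $\alpha=1/(m+1)$ and $j=\lfloor\epsilon/\alpha\rfloor+1$. We have $\epsilon/\alpha\le\frac k{2e}+\frac18<k$ and $k\epsilon/j<k\alpha<2e\epsilon<1-\epsilon$, so $j$ is admissible. If $k\le10$, then $j\le2$ and
$$F_m(p^{(j)})\ge2^{-j}(1-\epsilon)^m\ge\tfrac14\exp\big(-\tfrac87\cdot\tfrac{10}{2e}\big)>0.03.$$

Suppose $k\ge11$. Let $K$ be the number of light points in $A$ when each has mass $\alpha$, and put $Y=K-\mathbf EK$. Since $\epsilon/j<\alpha$ and $\mathbf EK=\frac k2(1+\frac1m)^{-m}\ge\frac k{2e}$,
$$F_m(p^{(j)})\ge\Pr(K\ge j)\ge\Pr(Y>\tfrac18).$$
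Conditioning on the sample shows that $\sigma^2=\mathbf EY^2\ge\frac12\mathbf EK>1$.

As with the classical count of empty cells [VM82], $K$ is distributed as a sum of independent Bernoulli variables. Indeed,
$$\mathbf E(1+2y)^K=\sum_l\binom kl(1-l\alpha)^my^l$$
arises from $(1+y)^k$ by $m$ applications of the map $\phi\mapsto\phi-\alpha y\phi'$. This map preserves the property of having $k$ negative zeros, by Rolle's theorem applied to $|y|^{-1/\alpha}\phi(y)$, which vanishes at $-\infty$. So the generating function of $K$ has only real zeros, and it factors into Bernoulli generating functions.

It follows that $\mathbf EY^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbf E|Y|\ge\sigma^3/(\mathbf EY^4)^{1/2}\ge\sigma/2$. By the Cauchy-Schwarz inequality,
$$\sigma/4\le\mathbf EY^+\le\tfrac18+\sigma\Pr(Y>\tfrac18)^{1/2},$$
and so $\Pr(Y>\frac18)\ge\frac1{64}$. $\square$

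For part (ii), consider all subsets of $\{0,\dots,k\}$. Let the algorithm repeat the labels it has seen and toss a coin for each remaining point. For every target its error has the law of $p(A)$, so
$$m^*(d,\epsilon,\delta)\le\min\{m:F_m(p)\le\delta\text{ for all }p\}.\tag{1}$$

**Lemma 3.** *For all $p$ and $0<\lambda\le1$, we have $F_m(p)\le(1-\lambda\epsilon)^me^{d\Lambda(\lambda)}$. Consequently $L\le m^*\le\lceil\Psi\rceil$.*

**Proof:** By continuity we may take $\lambda<1$. Let $Z$ be a Gamma variable of shape $m$, independent of $A$, so that $\mathbf Ee^{xZ}=(1-x)^{-m}$ for $x<1$. Expand $e^{\lambda Zp(A)}=\prod_{i\in A}(1+(e^{\lambda Zp_i}-1))$ to get
$$\mathbf E(1-\lambda p(A))^{-m}=\sum_{H:\,p(H)<1}2^{-|H|}(1-p(H))^m\ \mathbf E\prod_{i\in H}(e^{\lambda Zp_i}-1).$$
The definition of $\Lambda$ gives $e^{\lambda t}-1\le2(e^\Lambda-1)e^t$ for $t\ge0$. Hence the term indexed by $H$ is at most $(e^\Lambda-1)^{|H|}$, and the sum is at most $e^{d\Lambda}$. Now apply Markov's inequality and (1). $\square$

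The remaining ingredient is proved in Section 4.

**Theorem 4.** *For every $R\ge1$ there are $k_0$ and $c>0$ such that the following hold whenever $k\ge k_0$, $0<\epsilon\le\frac18$ and $\frac k{2e}\le m\epsilon\le Rk$.*

*(a) For some $\lambda\in[k^{-1/2},1)$, we have $\Delta_m\ge c\,(1-\lambda\epsilon)^me^{k\Lambda(\lambda)}/(\lambda\sqrt k)$.*

*(b) Every $p$ with $F_m(p)\ge\Delta_m$ is, after renaming points, one of the $p^{(j)}$. In particular, $\max_pF_m(p)=\Delta_m$.*

Suppose $\delta\ge e^{-Rd}$. Part (i) and Lemma 3 with $\lambda=1$ give $\frac k{2e}\le L\epsilon\le(2R+2)k$. For large $d$, Theorem 4(b) therefore yields $\max_pF_L(p)=\Delta_L\le\delta$. By (1), $m^*\le L$, and Theorem 1 is proved. $\square$

The bounds of [BEHW89] and [EHKV89] combine to $\Omega(\frac1\epsilon\ln\frac1\delta+\frac d\epsilon)$. The following corollary gives the sharp form of that combination, for arbitrarily small $\delta$.

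**Corollary 5.** *As $d\to\infty$, uniformly in $0<\epsilon\le\frac18$ and $0<\delta\le\frac1{100}$,*
$$\Psi-\frac{o(d)}\epsilon\le L\le m^*\le\lceil\Psi\rceil.$$
*For fixed $R$ and $\delta\ge e^{-Rd}$, the $o(d)$ may be replaced by $O(\sqrt d)$.*

**Proof:** Only the first inequality is new. Fix $R\ge3$ and let $d$ be large. If $\delta\ge e^{-Rd}$, then Theorem 4(a) at $m=L$ gives, for some $\lambda$ and a constant $C=C(R)$,
$$-L\ln(1-\lambda\epsilon)\ge d\Lambda(\lambda)+\ln\tfrac1\delta-\ln(C\lambda\sqrt k).$$
Since $\ln x\le x$ and $-\ln(1-\lambda\epsilon)\ge\lambda\epsilon$, we get $L\ge\Psi-C\sqrt k/\epsilon$.

If $\delta<e^{-Rd}$, then $\delta\ge F_L(p^{(k)})\ge2^{-k}(1-\epsilon)^L$ implies $L\epsilon\ge Rk/2$. The admissible index $j=\lfloor d/3\rfloor$ maximizes $\binom kj2^{-j}$, so this quantity is at least $(3/2)^k/d$. Under $p^{(j)}$, given that $j$ specified light points are unseen, each other light point is unseen with probability at most $e^{-R/2}$. Applying Jensen's inequality to the probability that $A$ has no other light point, we obtain
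$$\delta\ge\binom kj2^{-j}(1-\epsilon)^L\,2^{-ke^{-R/2}}.$$
Comparison with $\lambda=1$ in the definition of $\Psi$ gives $L\ge\Psi-(1+\ln d+de^{-R/2})/\epsilon$. As $R$ is arbitrary, the corollary follows. $\square$

Note that $\Lambda(\lambda)/\lambda\to\frac1{2e}$ as $\lambda\to0$. Hence $m^*=(1+o(1))\frac d{2e\epsilon}$ when $\ln\frac1\delta=o(d)$, and the constant $2e$ in Theorem 1(i) is best possible.

## 4 The Hardest Distributions

We now prove Theorem 4. We first express $F_m(p)$ as a Fourier integral and show that any competitor $p$ is close to some $p^{(j)}$. We then compare the two with an error that is small relative to the distance between them, however small that distance is.

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $R$ and may change from line to line. We take $k$ large, and $o(\cdot)$ refers to $k\to\infty$. Note that $m\ge k$.

**Choice of parameters.** With $\tau=\tau(\lambda)$ as in Section 2, put $q=\frac12e^{-(1-\lambda)\tau-\Lambda(\lambda)}$. Since $0\le(1-\lambda)\tau\le1$,
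$$1/q=2e^{(1-\lambda)\tau}+\lambda\in[2,\,2e+1].$$
The function $(1-\lambda\epsilon)\tau q$ is smooth on $[0,1)$, equals $\frac1{2e}$ at $0$, and tends to infinity at $1$ uniformly in $\epsilon$. It therefore equals $m\epsilon/k$ at some $\lambda^*\in[0,1-c]$. Set
$$\lambda=\max(\lambda^*,k^{-1/2}),\qquad z=\frac m{1-\lambda\epsilon},\qquad a=z\epsilon,\qquad B=(1-\lambda\epsilon)^me^{k\Lambda(\lambda)}.$$
Then
$$z-m=\lambda a,\qquad a=k\tau q+O(\sqrt k).\tag{2}$$

For $0\le w\le t$ and complex $\zeta,\mu$, define
$$h(t,w;\zeta,\mu)=1+\tfrac12e^{-t\zeta}(e^{\mu w}-1),\qquad g=\mu^{-1}\ln h,\qquad g_\lambda(t)=g(t,t;1,\lambda).$$
For a sufficiently small constant $r\le\frac1{20}$, the following hold.

* **(G1)** On $U=\{|\zeta-1|\le2r,\ |\mu-\lambda|\le2r\}$, the function $g$ is analytic in $(\zeta,\mu)$ and $|g|\le Ce^{-ct}$.
* **(G2)** We have $g_\lambda'(\tau)=0$, and $g_\lambda''(t)\le-c$ for $|t-\tau|\le2r$. For all $t$,
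$$g(t,w;1,\lambda)\le g_\lambda(t)\le g_\lambda(\tau)-c\min\{(t-\tau)^2,1\}.$$

To check these, write $h=1+\mu y$ with $y=\frac12e^{-t\zeta}\int_0^we^{\mu x}dx$. Because $\lambda\le1-c$, both $y$ and its first derivatives are $O(e^{-ct})$ on $U$. Also $h\in[1,\frac32]$ at $(\zeta,\mu)=(1,\lambda)$, so $h$ stays near this interval on $U$. This gives (G1). At $(1,\lambda)$ and with $w=t$, the function $y$ increases up to $t=\tau$, decreases afterwards, and has second derivative $-\frac12e^{-\tau}$ at $\tau$. Since $g_\lambda(t)$ is jointly smooth, including at $\lambda=0$, (G2) follows by compactness.

**A Fourier representation.** Given $p$, put
$$t_i=zp_i,\qquad w_i=\min(t_i,a),\qquad W=\sum_{i\in A}w_i,\qquad I=\{i:|t_i-\tau|\le r\}.$$
Then $p(A)\ge\epsilon$ exactly when $W\ge a$, and $w_i=t_i$ for $i\in I$. Define a finite measure $\nu_p$ by
$$\int\varphi\,d\nu_p=B^{-1}\,\mathbf E\big[e^{\lambda(W-a)}\varphi(W-a)\big].$$
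With $\psi(x)=e^{-\lambda x}\mathbf 1_{x\ge0}$, we have $F_m(p)=B\int\psi\,d\nu_p$.

For $|\eta|\le\pi$ and real $\xi$, set $\zeta=e^{\mathrm i\eta}$, $\mu=\lambda+\mathrm i\xi$, and
$$f_i(\eta,\xi)=e^{t_i(\zeta-1)}h(t_i,w_i;\zeta,\mu),\qquad G_p(\eta,\xi)=e^{-k\Lambda-\mathrm i\eta m-\mathrm i\xi a}\prod_{i=0}^kf_i.$$
If the sample size $N$ were Poisson with mean $z$, the counts of the points would be independent, and $\mathbf E\zeta^Ne^{\mu W}$ would equal $\prod_if_i$. Extracting the coefficient of $\zeta^m$ and using $z-m=\lambda a$ gives
$$\int e^{\mathrm i\xi x}d\nu_p(x)=\frac\kappa{2\pi}\int_{-\pi}^\pi G_p(\eta,\xi)\,d\eta,\qquad\kappa=\frac{m!\,e^m}{m^m}\sim\sqrt{2\pi m}.\tag{3}$$
Observe that $1\le f_i(0,0)\le e^\Lambda\le\frac32$, so $G_p(0,0)\le\frac32$.

When a number $s=\tau+o(1)$ has been specified, we decompose each $\xi$ with $|\xi|\le5\pi/s$ as
$$\xi=2\pi n/s+\xi',\qquad n\in\{-2,\dots,2\},\quad|\xi'|\le\pi/s,$$
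and we write $\mathcal E=\exp(-cm\eta^2-ck\xi'^2)$.

**Lemma 6.** *For every $i$,*
$$|f_i(\eta,\xi)|\le f_i(0,0)\exp\big(-ct_i\eta^2-c\|\xi t_i\|^2\mathbf 1_{i\in I}\big).$$
*If $|I|\ge k/2$ and $\sum_{i\in I}(t_i-s)=O(1)$, then $|G_p|\le C\mathcal E$ for $|\xi|\le5\pi/s$.*

**Proof:** Drop the index and put $y=t(1-\cos\eta)\le2t$. From
$$f=\tfrac12e^{t(\zeta-1)}+\tfrac12e^{-t}(e^{t\zeta}-1)+\tfrac12e^{-t+\mu w}$$
we get $|f|\le f(0,0)-\frac12(1-e^{-y})$. Directly from the definition, $|f|\le e^{-y}+e^{-(1-\lambda)t}\le2e^{-cy}$. The first bound for bounded $y$ and the second for large $y$ give $|f|\le f(0,0)e^{-ct\eta^2}$.

For $i\in I$, write $f=e^{-t}(e^{t\zeta}-1)+\frac12e^{-t}(1+e^{\mu t})$. Since $|1+e^{\mu t}|\le1+e^{\lambda t}-c\|\xi t\|^2$, we also have $|f|\le f(0,0)e^{-c\|\xi t\|^2}$. The geometric mean of the two bounds proves the first assertion.

For $i\in I$, the number $\xi t_i-2\pi n=\xi's+\xi(t_i-s)$ has absolute value at most $3\pi/2$, and hence at most $3\|\xi t_i\|$. By the Cauchy-Schwarz inequality, $\sum_I\|\xi t_i\|^2\ge ck\xi'^2-C$. Since $\sum_it_i=z\ge m$, the second assertion follows. $\square$

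We abbreviate $G_{p^{(j)}}$ and $\nu_{p^{(j)}}$ to $G_j$ and $\nu_j$.

**Lemma 7.** *Let $j$ be an integer such that $s=a/j$ satisfies $\lambda k(s-\tau)^2=O(1)$. Then $j$ is admissible and the heavy mass is at least $\frac16$. The measure $\nu_j$ is supported on $s\mathbb Z$, and $G_j$ has period $2\pi/s$ in $\xi$. Moreover, every sequence of instances with $k\to\infty$ has a subsequence along which $G_j(y_1/\sqrt m,\,y_2/\sqrt k)$ converges pointwise to a function $\Gamma$ satisfying*
$$\iint\Gamma(y_1,y_2)\,e^{\mathrm iby_2}\,dy_1\,dy_2>0\qquad\text{for every real }b.\tag{4}$$

**Proof:** By (2), $j/k=q+o(1)$. The total light mass is thus at most $(2e+1)/8+o(1)<\frac56$. So $j$ is admissible and $w_0=a=js$, which gives the assertions about support and period.

Up to a uniform $o(1)$, we may replace $f_0$ by the Poisson characteristic function $e^{t_0(\zeta-1)}$. Then $G_j$ becomes the product of
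$$\exp\big(k\lambda(g_\lambda(s)-g_\lambda(\tau))\big)\in[c,1]$$
and the characteristic function of a random vector. This vector is the sum of the constant $(-m,-a)$, a Poisson variable of mean $t_0\asymp m$ in the first coordinate, and $k$ identically distributed vectors with bounded third moments, all independent. Its mean is
$$\big(z-m+k\,\partial_\zeta\ln h,\ \ k\,\partial_\mu\ln h-a\big),$$
with the derivatives evaluated at $(s,s;1,\lambda)$.

With $\tau$ in place of $s$, this mean would be $(\lambda(a-k\tau q),\,k\tau q-a)=O(\sqrt k)$. Since $\ln h=\mu g$ and $g_\lambda'(\tau)=0$, passing from $\tau$ to $s$ changes it by
$$O\big(k\lambda|s-\tau|+k(s-\tau)^2\big)=O(\sqrt{k\lambda}+1/\lambda)=O(\sqrt k).$$
By the central limit theorem, a subsequence converges to a positive multiple $\Gamma$ of a normal characteristic function. Lemma 6 gives $|\Gamma|\le Ce^{-c(y_1^2+y_2^2)}$, so the normal law is nondegenerate. Its density is everywhere positive, and Fourier inversion gives (4). $\square$

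**Proof of Theorem 4(a):** Let $j$ be a nearest integer to $a/\tau$, so that $s=a/j=\tau+O(1/k)$. For integers $0\le l\le\sqrt k$, formula (3) gives
$$\nu_j(\{ls\})=\frac{s\kappa}{4\pi^2}\int_{-\pi/s}^{\pi/s}\int_{-\pi}^{\pi}G_j(\eta,\xi)e^{-\mathrm i\xi ls}\,d\eta\,d\xi\ \ge\ \frac c{\sqrt k}.$$
The inequality holds because, by Lemmas 6 and 7 and dominated convergence, every sequence of instances has a subsequence on which $\sqrt k\,\nu_j(\{ls\})$ has a positive limit. Summing $e^{-\lambda ls}\nu_j(\{ls\})$ over $0\le l\le1/\lambda$ gives $\Delta_m\ge cB/(\lambda\sqrt k)$. $\square$

**Proof of Theorem 4(b):** Suppose there is a sequence of counterexamples $p$ with $k\to\infty$. We pass to subsequences freely.

*Step 1: $p$ is close to some $p^{(j)}$.* Let $Q=\sum_{i=0}^k\min\{(t_i-\tau)^2,1\}$. By (G2), $G_p(0,0)\le\frac32e^{-c\lambda Q}$. Part (a), formula (3) and Lemma 6 give
$$\frac c{\lambda\sqrt k}\le\int\psi\,d\nu_p\le\nu_p(\mathbb R)\le Ce^{-c\lambda Q}.$$
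Thus $c\lambda Q\le\ln(C\lambda\sqrt k)\le C\lambda\sqrt k$. So $Q=O(\sqrt k)$, and only $O(\sqrt k)$ points lie outside $I$.

Lemma 6 now bounds (3) by $Ce^{-c\lambda Q-ck\xi^2}$ for $|\xi|\le b$, where $b$ is a small constant. Esseen's inequality [E66] says that a finite measure gives any unit interval a mass of at most $C_b$ times the integral of the modulus of its Fourier transform over $[-b,b]$. So every unit interval has $\nu_p$-mass at most $Ce^{-c\lambda Q}/\sqrt k$, and $\int\psi\,d\nu_p\le Ce^{-c\lambda Q}/(\lambda\sqrt k)$. Comparing with part (a) again, we conclude that
$$\lambda Q=O(1).$$

Let $\bar t$ be the average of the $t_i$ over $I$, so that $(\bar t-\tau)^2\le Q/|I|$. Let $j$ be a nearest integer to $a/\bar t$, and put $s=a/j=\bar t+O(1/k)$. Lemma 7 applies to this $j$.

The set $I$ has mass $(1+o(1))\epsilon/q<\frac56$. Hence some point outside $I$, which we rename $0$, has $t_0\ge cz/\sqrt k\ge c\sqrt k$. For $i\in I$ put $u_i=t_i-s$, and define
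$$S=\sum_{i\in I}u_i,\qquad V=k-|I|+\sum_{i\in I}u_i^2,\qquad D=V+|S|.$$
We have $D>0$, since otherwise $p=p^{(j)}$. Also $|S|=|I|\,|j\bar t-a|/j\le|I|\bar t/(2j)$ and $\sum_Iu_i^2\le Q+S^2/|I|$. Therefore
$$|qS/s|\le\tfrac12+o(1),\qquad D=O(1/\lambda)=O(\sqrt k).\tag{5}$$

*Step 2: comparison of $G_p$ with $G_j$.* Let $t_0^*=z-ks\ge z/6$ be the value of $t_0$ for $p^{(j)}$. The $t_i$ sum to $z$ for both distributions. So for $|\eta|,|\xi|\le r$ we have $G_p=G_je^{\mu\rho}$, where $\rho$ is the analytic function on $U$ given by
$$\rho=\sum_{i=1}^k\big[g(t_i,w_i)-g(s,s)\big]+\big[g(t_0,w_0)-g(t_0^*,a)\big].$$
The last bracket is $o(D)$. If $V\ge1$, this follows from (G1). If $V<1$, then $I=\{1,\dots,k\}$, $t_0=t_0^*-S$ and $w_0=a$, and $\partial_tg(t,a)$ is exponentially small between $t_0$ and $t_0^*$.

Each $i\ge1$ outside $I$ contributes $O(1)$ to $\rho$. At $(\zeta,\mu)=(1,\lambda)$ it contributes at most $-c$, by (G2). By Taylor's theorem, the points of $I$ together contribute $O(|S|+\sum u_i^2)$. At $(1,\lambda)$ they contribute at most $g_\lambda'(s)S-c\sum u_i^2$, and $g_\lambda'(s)=o(1)$. Thus $|\rho|\le CD$ on $U$. Writing $\rho_0=\rho(1,\lambda)$ and using Cauchy's estimates, we obtain
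$$\rho_0\le-cV+o(D),\qquad\rho=\rho_0+O\big(D(|\eta|+|\xi|)\big)\quad\text{for }|\eta|,|\xi|\le r.\tag{6}$$

When $V<1$ we can also expand in each of the five *boxes* $|\eta|,|\xi'|\le r$. In a box, $h(t,t;\zeta,\mu)$ is within $O(r)$ of $h(s,s;1,\lambda)\ge1$ for $|t-s|\le2r$. Since $r$ is small, its logarithm has bounded derivatives. Treating the heavy point as before, we get
$$\ln\frac{G_p}{G_j}=S\,\frac{d}{dt}\ln h(t,t;\zeta,\mu)\Big|_{t=s}+O(V)+o(D).\tag{7}$$

We claim that, for all $|\eta|\le\pi$ and $|\xi|\le5\pi/s$,
$$|G_p-G_j|\le CD\,\mathcal E,\qquad\text{and}\qquad|G_p-G_j|\le CD|\mu|\,\mathcal E\ \text{ if }n=0.\tag{8}$$
By Lemma 6, both $|G_p|$ and $|G_j|$ are at most $C\mathcal E$. In the box with $n=0$, the claim follows from $|e^x-1|\le|x|\max(1,|e^x|)$ with $x=\mu\rho$. In the other boxes it is immediate if $V\ge1$, and it follows in the same way from (7) if $V<1$.

Outside the boxes, $\mathcal E$ is exponentially small in $k$. Any fixed power of $k$, and in particular $1/|\mu|\le\sqrt k$, can then be absorbed by decreasing the constant in $\mathcal E$. So it suffices to prove $|G_p-G_j|\le CkD\mathcal E$, which is again immediate if $V\ge1$.

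If $V<1$, follow $G$ along the path $t_i=s+vu_i$, $t_0=t_0^*-vS$, for $0\le v\le1$. Its first two derivatives in $v$ are combinations of copies of $G$ in which at most two factors $f_i$ have been differentiated with respect to $t_i$. A differentiated light factor is $O(1)$. A differentiated heavy factor is $O(e^{-cm\eta^2})$, because $t_0-a\ge cm$. By Lemma 6 applied to the other factors, each copy is $O(\mathcal E)$. At $v=0$ the light factors coincide, so the first derivative there is $O(|S|\mathcal E)$. The second derivative is everywhere $O((\sum|u_i|+|S|)^2\mathcal E)=O(kV\mathcal E)$. Taylor's theorem completes the proof of (8).

*Step 3: $V$ is negligible compared with $|S|$.* Let $T(x)=\big(\frac{\sin(\pi x/s)}{\pi x/s}\big)^2$, so that $\hat T(\xi)=s\,(1-\frac{s|\xi|}{2\pi})^+$. We use the following majorant, due to Graham and Vaaler [GV81]. The properties listed are verified in the Appendix.

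**Fact.** *There is a continuous integrable function $M$, with $\hat M(\xi)=0$ for $|\xi|\ge2\pi/s$, such that $\omega=M-\psi$ vanishes on $s\mathbb Z$ and*
$$c\min(|x|,1)\,T(x)\le\omega(x)\le T(x)\qquad\text{for all real }x.$$

For a continuous integrable $\varphi$ with $\hat\varphi$ supported in $|\xi|\le5\pi/s$, Fourier inversion and (3) give
$$J(\varphi):=\frac{\sqrt k}D\int\varphi\,d(\nu_p-\nu_j)=\frac\kappa{4\pi^2\sqrt m}\sum_{n=-2}^2\iint\hat\varphi(\xi)\,\frac{G_p-G_j}D\,dy_1\,dy_2.\tag{9}$$
Here $\eta=y_1/\sqrt m$ and $\xi=2\pi n/s+y_2/\sqrt k$, and the integration is over $|\eta|\le\pi$, $|\xi'|\le\pi/s$. Since $\nu_j$ is supported on $s\mathbb Z$ and $F_m(p)\ge F_m(p^{(j)})$,
$$J(M)\ \ge\ \frac{\sqrt k}D\int\omega\,d\nu_p\ \ge\ 0.\tag{10}$$

We next compute the limit of $J(M)$. We have $\hat M=1/\mu+\hat\omega$. The functions $\hat\omega$ are uniformly bounded and equicontinuous, because $0\le\omega\le T$. By (8), the integrands in (9) are therefore dominated by $Ce^{-c(y_1^2+y_2^2)}$. The terms with $n\ne0$ tend to zero, since $\hat M(2\pi n/s)=0$. For $n=0$ and fixed $(y_1,y_2)$, the integrand is eventually
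$$G_j\cdot(1+\mu\hat\omega(\xi))\cdot\frac\rho D\cdot\int_0^1e^{v\mu\rho}\,dv.$$
By (5), we may pass to a subsequence on which Lemma 7 gives a limit $\Gamma$, and on which
$$\rho_0/D\to\rho_*,\qquad\lambda\rho_0\to b_0,\qquad\rho_0/\sqrt k\to b_1,\qquad1+\lambda\hat\omega(0)\to\gamma\ge1,$$
all four limits being finite and real. By (5) and (6), $\rho/D\to\rho_*$ and $\mu\rho\to b_0+\mathrm ib_1y_2$. Hence
$$J(M)\to(2\pi)^{-3/2}\,\gamma\,\rho_*\int_0^1e^{vb_0}\iint\Gamma(y_1,y_2)e^{\mathrm ivb_1y_2}\,dy_1\,dy_2\,dv.$$
The integral is positive by (4), so (10) forces $\rho_*\ge0$. The first part of (6) now implies
$$\rho_*=0,\qquad V=o(D),\qquad J(M)\to0.$$
In particular $D\sim|S|$. Since $S$ is bounded, $V\to0$, and (7) is available.

*Step 4: the contradiction.* Let $\chi(x)=T(x)(e^{2\pi\mathrm ix/s}-1)$. This function vanishes on $s\mathbb Z$, and $|\chi|\le C\omega$. By (10),
$$|J(\chi)|\le C\,J(M)\to0.$$

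On the other hand, we can evaluate $J(\chi)$ from (9), with dominated convergence justified by (8). The transform $\hat\chi(\xi)=\hat T(\xi-2\pi/s)-\hat T(\xi)$ vanishes at $2\pi n/s$ unless $n$ is $0$ or $1$, so the other terms tend to zero. The term $n=0$ also tends to zero, because $\rho_*=0$.

For $n=1$ and fixed $(y_1,y_2)$, we have $\hat\chi=s+o(1)$, and $G_j\to\Gamma$ by periodicity. The derivative in (7) equals
$$\lambda g_\lambda'(s)+\frac{2\pi\mathrm i}s\cdot\frac{e^{-(1-\lambda)s}}{2h(s,s;1,\lambda)}+o(1)=\frac{2\pi\mathrm iq}s+o(1).$$
It follows that
$$J(\chi)=(2\pi)^{-3/2}\,s\ \frac{e^{2\pi\mathrm iqS/s}-1}D\iint\Gamma\,dy_1\,dy_2+o(1).$$
By (5), $|e^{2\pi\mathrm iqS/s}-1|\ge c|S|\ge cD$. By (4), the integral is positive. Thus $J(\chi)$ stays bounded away from zero, a contradiction. $\square$

## 5 Applications

Suppose the domain is partitioned into $d$ nonempty cells and $\mathcal C$ consists of all unions of cells. Then $\mathrm{VCdim}(\mathcal C)=d$, and the algorithm behind (1) can be run on the cells. So Theorem 1(ii) gives the exact sample complexity of $\mathcal C$. Below, $\epsilon\le\frac18$, $\delta\le\frac1{100}$, and $R$ is fixed.

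**Symmetric Functions:** A symmetric function of $n$ bits is a union of some of the $n+1$ Hamming levels. The sample complexity of this class was determined up to a constant factor in [EHKV89]. For large $n$ and $\delta\ge e^{-Rn}$, it is exactly $L(n+1,\epsilon,\delta)$. An optimal algorithm fills in a table with $n+1$ entries, tossing a coin for each level it has not seen. It is efficient, and its hypothesis is itself symmetric.

**Arbitrary Boolean Functions:** For all functions of $n$ bits, or equivalently for DNF formulae of unrestricted size, the sample complexity is exactly $L(2^n,\epsilon,\delta)$ when $n$ is large and $\delta\ge e^{-R2^n}$.

**Other Classes:** Monomials, $\ell$DNF formulae, half-spaces and axis-parallel rectangles in $n$ variables have dimension at least $n$, $\binom n\ell$, $n+1$ and $2n$ respectively (see [EHKV89]). By Theorem 1(i), they require more than
$$\frac{n-1}{2e\epsilon},\qquad\frac{\binom n\ell-1}{2e\epsilon},\qquad\frac n{2e\epsilon},\qquad\frac{2n-1}{2e\epsilon}$$
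examples. Each bound is $16/e\approx5.9$ times the one given by [EHKV89]. We do not claim that these particular classes attain it.

## 6 Open Problems

Does $m^*(d,\epsilon,\delta)=L(d,\epsilon,\delta)$ hold for all $d\ge2$, $\epsilon\le\frac18$ and $\delta\le\frac1{100}$? Our argument needs $d$ large for the central limit theorem. It needs $\ln\frac1\delta=O(d)$ because the curvature in (G2) vanishes as $\lambda\to1$. An explicit value of $d_0$ would also be of interest.

Which classes of dimension $d$ can be learned from $(1+o(1))L(d,\epsilon,\delta)$ examples? In particular, what is the leading constant in the sample complexity of monomials?

## 7 Appendix

We verify the Fact used in Section 4. The construction is that of [GV81]; see also [CL13]. Since $s$ is bounded above and below, we may rescale to $s=1$, with $\psi(x)=e^{-\theta x}\mathbf 1_{x\ge0}$ for some $\theta>0$. Put $\beta(w)=w/(1-e^{-w})$ and
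$$M(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\left\{\frac{\beta(\theta)}x+\sum_{n\ge0}e^{-\theta n}\Big(\frac1{(x-n)^2}-\frac\theta{x-n}\Big)\right\}.$$
This is an entire function of exponential type at most $2\pi$, and it agrees with $\psi$ at the integers.

Let $Y$ be the sum of two independent standard logistic variables. Then $\mathbf Ee^{xY}=1/T(x)$ for $|x|<1$, and
$$\Pr(Y\le w)=\int_0^1\frac{e^wv}{1+(e^w-1)v}\,dv=\beta'(w).$$
For $x<0$, write each term in braces as a Laplace integral and sum the geometric series. Two integrations by parts then show that the expression in braces equals
$$\int_0^\infty\big(\beta(\theta+w)-\beta(\theta)\big)e^{xw}dw=x^{-2}\,\mathbf Ee^{x(Y-\theta)^+}.$$
So $M(x)=T(x)\,\mathbf Ee^{x(Y-\theta)^+}$ for $x<0$, and by analytic continuation for $x<1$. When $x<0$ this expectation lies in $[\frac12,1]$, which gives the required bounds on $\omega$ there.

For $0<x<1$, subtract $e^{-\theta x}=T(x)\,\mathbf Ee^{x(Y-\theta)}$ to obtain
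$$\omega(x)=T(x)\,\mathbf E\big[1-e^{-x(\theta-Y)^+}\big].$$
By analytic continuation this holds for all $x>0$. The expectation lies between $(1-e^{-x})\Pr(Y\le-1)$ and $1$, which gives the bounds for $x>0$. Finally, $M=\psi+\omega$ is integrable, so the Paley-Wiener theorem shows that $\hat M(\xi)=0$ for $|\xi|\ge2\pi$. $\square$
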